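\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\Orth}{O}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Sym}{\mathsf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ED}{\mathsf{ED}}
\DeclareMathOperator{\Flag}{Flag}

\begin{document}
\title[Euclidean distance degrees from one linear equation]{Euclidean distance degrees of flag, Grassmann, and Stiefel manifolds from one linear equation}
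\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formulas of Lai, Lim, and Ye for the Euclidean distance degrees of the flag, Grassmann, and Stiefel manifolds. On each of their models, whatever the parameters, a complex point $X$ is stationary for the distance to $A$ exactly when $AX^\tp = XA^\tp$. We prove this by writing down a Lagrange multiplier, which takes the place of the complex normal forms and invariant theory used in earlier proofs. One real eigenvalue decomposition then lists all complex stationary points and shows that they are real. We also recover the results on Schubert varieties and nearest points, and correct the expression for the stationary points on the Stiefel manifold.
\end{abstract}

\maketitle

\section{Euclidean distance degree}\label{sec:ed}

Consider a set $\MM$ of real matrices cut out by polynomial equations, and let $\MM^\CC$, its \emph{complex locus}, be the set of complex solutions of those equations. The ambient space, either all matrices of a given size or all symmetric ones, carries the nondegenerate bilinear form $\langle X,Y\rangle \coloneqq \tr(X^\tp Y)$. We take gradients and orthogonal complements in the ambient space with respect to this form. The normal space and the Zariski tangent space at $X \in \MM^\CC$ are
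\begin{equation}\label{eq:normal}
\mathbb{N}_X \coloneqq \{\nabla h(X) : h \text{ is a polynomial vanishing on } \MM^\CC\}, \qquad \mathbb{T}_X \coloneqq \mathbb{N}_X^\perp .
\end{equation}
A smooth point $X \in \MM^\CC$ is a \emph{stationary point} of
\[
\delta_A(X) \coloneqq \tfrac12 \langle X - A, X - A\rangle
\]
if the differential of $\delta_A$ vanishes on $\mathbb{T}_X$, that is, if $X - A \in \mathbb{N}_X$. The number of such points for a generic real $A$ is the \emph{Euclidean distance degree} $\ED(\MM)$ of \cite{DHOST16}.

Lai, Lim, and Ye \cite{LLY25} found this number for the matrix models of the flag, Grassmann, and Stiefel manifolds used in optimization. Their result is \eqref{eq:main} below. The real stationary points are a classical subject, so the issue is to control the complex ones. The purpose of this article is to do so without any structure theory of the complex locus.

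\subsection*{Prior works and contributions}
Earlier proofs for the flag and Grassmann manifolds take one of two routes. The first moves a point of $\MM^\CC$ into diagonal position by a complex orthogonal matrix, and so depends on the theory of complex symmetric matrices under orthogonal similarity \cite[Chapter~XI]{Gantmacher}. The proof in \cite{LLY25} counts the real points first and then repeats the argument over $\CC$ with the help of the canonical form from that theory. For the Grassmannian there is another proof by Friedman and Ho\c{s}ten \cite[Theorem~3.3]{FH25}, and the shortest we know is that of Friedman, Ho\c{s}ten, and Rosana \cite[Proposition~3.2]{FHR26}, extending \cite[Proposition~4.1]{FRS26}. They show that a complex symmetric projection is stationary if and only if it commutes with $A$. For this they quote the transitivity of $\Orth_n(\CC)$ from \cite{Gantmacher} and a description of the tangent space at a diagonal point.

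The second route is a transfer theorem. Bik and Draisma \cite[Section~3]{BD18} had already obtained the multinomial formula in \eqref{eq:main} from their much more general theorem on polar representations, whose proof uses density arguments and the restriction theorem of Dadok and Kac \cite{DK85}. The Stiefel manifold $X^\tp X = I$ falls under the earlier transfer theorem \cite[Theorem~4.11]{DLOT17}.

Our proof rests on Lemma~\ref{lem:key}, which says that on all three manifolds $X$ is stationary if and only if $AX^\tp$ is symmetric. Several of its ingredients are known. Over $\RR$ the criterion goes back at least to Brockett \cite{Brockett91} and Chu and Driessel \cite{CD90} for isospectral matrices, and it is the optimality condition used by Wen and Yin \cite{WY13} for orthonormal frames. Its necessity is the usual differentiation along rotations, as in \cite[Lemma~22]{BD18} and \cite{Ottaviani21}. The symmetric multiplier for the Stiefel manifold is standard, and the count by matrix square roots in Section~\ref{sec:St} is adapted from the treatment of the orthogonal group by Baaijens and Draisma \cite[Theorem~3.2]{BD15}.

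The simplification lies in the sufficiency of the criterion over $\CC$. For a constraint $f(X) = 0$ in which $f$ has simple roots, we exhibit the multiplier $(X-A)f'(X)^{-1}$. The nonvanishing of $f'$ also enters the Jacobian computation at a diagonal point in \cite[Theorem~2.9]{FH25}, but the multiplier is available at every complex point as it stands. We therefore need no canonical form, no transitivity, no transfer theorem, and no advance knowledge of the tangent space, dimension, or smoothness of $\MM^\CC$. Nor do we need a separate real count. The only matrix decomposition we use is the spectral theorem for real symmetric matrices.

\subsection*{Notations and conventions}
For $\mathbb{F} = \RR$ or $\CC$, the symmetric $n \times n$ matrices form the space $\Sym^2(\mathbb{F}^n)$ and the solutions of $Q^\tp Q = I$ form the group $\Orth_n(\mathbb{F})$. Transposes never involve complex conjugation. \emph{Generic} means outside a proper algebraic subset. We will twice use the following fact:
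\begin{equation}\label{eq:diag}
\text{if } d_1,\dots,d_n \text{ are distinct, then } Z \text{ commutes with } \diag(d_1,\dots,d_n) \iff Z \text{ is diagonal}.
\end{equation}
Indeed, the commutator has entries $(d_j - d_i)z_{ij}$.

\section{Matrix models and their stationary points}\label{sec:models}

The models studied in \cite{LLY25} come from \cite{LY24} and are as follows.
\begin{enumerate}[\upshape (i)]
\item Let $0 = k_0 < k_1 < \dots < k_p < k_{p+1} = n$ and $n_j \coloneqq k_j - k_{j-1}$. Let $b = (b_1,\dots,b_{p+1})$ have distinct real entries and put $f(t) \coloneqq \prod_{j=1}^{p+1}(t - b_j)$. The \emph{isospectral model} of the flag manifold consists of the real symmetric matrices having each $b_j$ as an eigenvalue of multiplicity $n_j$:
\[
\Flag_b(k_1,\dots,k_p,n) \coloneqq \Bigl\{X \in \Sym^2(\RR^n) : f(X) = 0,\ \det(tI - X) = \prod\nolimits_{j}(t - b_j)^{n_j}\Bigr\}.
\]
\item The \emph{quadratic model} $\Gr_{a,b}(k,n)$ of the Grassmannian is the case $p = 1$, with distinct eigenvalues $a, b \in \RR$ of multiplicities $k$ and $n-k$.
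\item For $k \le n$ and positive definite $B \in \Sym^2(\RR^k)$, the \emph{Cholesky model} of the Stiefel manifold is
\[
\V_B(k,n) \coloneqq \{X \in \RR^{n \times k} : X^\tp X = B\}.
\]
\end{enumerate}
We will prove that, for every choice of the parameters,
\begin{equation}\label{eq:main}
\begin{gathered}
\ED\bigl(\Flag_b(k_1,\dots,k_p,n)\bigr) = \binom{n}{n_1,\dots,n_{p+1}}, \\
\ED\bigl(\Gr_{a,b}(k,n)\bigr) = \binom{n}{k}, \qquad \ED\bigl(\V_B(k,n)\bigr) = 2^k .
\end{gathered}
\end{equation}

The equations for (i) in \cite{LLY25} prescribe the trace in place of the characteristic polynomial. Since $f(X) = 0$ confines the eigenvalues to the $b_j$, this gives the same real and complex loci whenever the trace determines the multiplicities, as it does for $p = 1$ and for generic $b$; compare \cite[Section~2]{FH25}. For the remaining $b$ the trace equations define a disjoint union of several isospectral sets, whose degrees add. For instance, they admit $X = 0$ when $n = 3$ and $b = (1,0,-1)$. The equations in (i) define the intended manifold for all $b$.

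\begin{lemma}[Stationarity criterion]\label{lem:key}
Let $\MM$ be any of the models above, let $X \in \MM^\CC$, and let $N$ belong to the complex ambient space. Then $N \in \mathbb{N}_X$ if and only if $NX^\tp$ is symmetric. Moreover, $X$ is a smooth point, and for every $A$ in the ambient space it is stationary for $\delta_A$ if and only if
\begin{equation}\label{eq:key}
AX^\tp = XA^\tp .
\end{equation}
\end{lemma}

\begin{proof}
Let $N = \nabla h(X)$ with $h$ vanishing on $\MM^\CC$. For skew-symmetric $K \in \CC^{n \times n}$ we have $e^{tK} \in \Orth_n(\CC)$, so $h$ vanishes along the curve $e^{tK}X$ in the Cholesky model and along $e^{tK}Xe^{-tK}$ in the isospectral model. The velocities at $t = 0$ are $KX$ and $KX + (KX)^\tp$, and $N$ is symmetric in the second case. Thus in both cases
\begin{equation}\label{eq:skew}
0 = \langle N, KX\rangle = \langle NX^\tp, K\rangle .
\end{equation}
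Taking $K = e_ie_j^\tp - e_je_i^\tp$ shows that $NX^\tp$ is symmetric.

Conversely, let $NX^\tp = XN^\tp$. In the isospectral model this says that $N$ commutes with $X$. The matrix $f'(X)$ is invertible, its eigenvalues being the numbers $f'(b_j) \ne 0$. Set
\[
\Lambda \coloneqq Nf'(X)^{-1}, \qquad h(Z) \coloneqq \tr\bigl(\Lambda f(Z)\bigr).
\]
As $\Lambda$ commutes with $X$, the derivative of $\tr(\Lambda Z^d)$ at $X$ in the direction $Y$ is
\[
\sum_{r=0}^{d-1} \tr(\Lambda X^r Y X^{d-1-r}) = d \tr(\Lambda X^{d-1}Y).
\]
Hence that of $h$ is $\tr(\Lambda f'(X) Y) = \langle N, Y\rangle$, so $\nabla h(X) = N$. In the Cholesky model, let $L \coloneqq XB^{-1}$, so that $X^\tp L = I$, and set
\[
\Lambda \coloneqq N^\tp L, \qquad h(Z) \coloneqq \tfrac12 \tr\bigl(\Lambda(Z^\tp Z - B)\bigr).
\]
Then $N = NX^\tp L = X\Lambda$ and $\Lambda^\tp = L^\tp N = L^\tp X \Lambda = \Lambda$, so $\nabla h(X) = X\Lambda = N$. In both models $h$ vanishes on $\MM^\CC$, and therefore $N \in \mathbb{N}_X$.

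We have shown that $\mathbb{N}_X$ is the orthogonal complement of the space of velocities above, so this space is $\mathbb{T}_X$. The holomorphic map $K \mapsto e^K X$ or $K \mapsto e^K X e^{-K}$ into $\MM^\CC$ thus has rank $\dim \mathbb{T}_X$ at $K = 0$. Hence $\MM^\CC$ has dimension at least $\dim \mathbb{T}_X$ at $X$, which means that $X$ is smooth. Finally, take $N = X - A$ and note that $XX^\tp$ is symmetric to get \eqref{eq:key}.
\end{proof}

The matrices $e_ie_j^\tp - e_je_i^\tp$ are real, so their curves through a real point stay in $\MM$. The computation \eqref{eq:skew} with $N = X - A$ therefore shows that every stationary point of $\delta_A$ on the real manifold also satisfies \eqref{eq:key}. This applies in particular to a nearest point to $A$, which exists since $\MM$ is compact. As $\langle X, X\rangle$ is constant on each model, the nearest points are the real solutions $X \in \MM$ of \eqref{eq:key} with the largest value of $\tr(AX^\tp)$.

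\section{Euclidean distance degree of the flag manifold}\label{sec:Fl}

For symmetric matrices, \eqref{eq:key} reads $AX = XA$.

\begin{proposition}\label{prop:flag}
Let $A = Q\diag(a_1,\dots,a_n)Q^\tp$ with $Q \in \Orth_n(\RR)$ and $a_1 > \dots > a_n$. The stationary points of $\delta_A$ on $\Flag_b(k_1,\dots,k_p,n)^\CC$ are the matrices
\begin{equation}\label{eq:flagpts}
X = Q\diag(x_1,\dots,x_n)Q^\tp
\end{equation}
in which each $b_j$ occurs exactly $n_j$ times among $x_1,\dots,x_n$. In particular they are all real.
\end{proposition}

\begin{proof}
By \eqref{eq:diag}, a complex matrix $X$ commutes with $A$ if and only if $Q^\tp XQ$ is diagonal. Such an $X$ satisfies the equations in (i) if and only if the diagonal entries are as stated. Now apply Lemma~\ref{lem:key}.
\end{proof}

\begin{theorem}\label{thm:flag}
For all distinct $b_1,\dots,b_{p+1} \in \RR$,
\[
\ED\bigl(\Flag_b(k_1,\dots,k_p,n)\bigr) = \binom{n}{k_1, k_2 - k_1, \dots, n - k_p}.
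\]
\end{theorem}

\begin{proof}
A generic $A \in \Sym^2(\RR^n)$ has distinct eigenvalues, and the multinomial coefficient counts the sequences $(x_1,\dots,x_n)$ in Proposition~\ref{prop:flag}.
\end{proof}

\begin{corollary}[Nearest flag]\label{cor:nearflag}
For $A$ as in Proposition~\ref{prop:flag}, the unique nearest point of $\Flag_b(k_1,\dots,k_p,n)$ is \eqref{eq:flagpts} with $x_1 \ge \dots \ge x_n$.
\end{corollary}

\begin{proof}
We must maximize $\tr(AX) = \sum_i a_ix_i$. If $i < j$ and $x_i < x_j$, then exchanging $x_i$ and $x_j$ increases this sum by $(a_i - a_j)(x_j - x_i) > 0$.
\end{proof}

\section{Euclidean distance degree of Grassmann and Schubert varieties}\label{sec:Gr}

Setting $p = 1$ in Proposition~\ref{prop:flag} and Theorem~\ref{thm:flag} gives the second formula in \eqref{eq:main}. Write $P_{\mathbb{V}}$ for the orthogonal projection onto a real subspace $\mathbb{V}$.

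\begin{corollary}\label{cor:Gr}
For all distinct $a, b \in \RR$, we have $\ED(\Gr_{a,b}(k,n)) = \binom{n}{k}$. If $A \in \Sym^2(\RR^n)$ has distinct eigenvalues, the complex stationary points of $\delta_A$ are the matrices $aP_{\mathbb{V}} + b(I - P_{\mathbb{V}})$ with $\mathbb{V}$ spanned by $k$ orthonormal eigenvectors of $A$.
\end{corollary}

The Schubert varieties in \cite{LLY25} are isometric copies of Grassmannians, and we handle them by the same reduction as there. Fix subspaces $\mathbb{U} \subseteq \mathbb{W} \subseteq \RR^n$ of dimensions $k$ and $m$, let $k \le l \le m$, and put
\[
\Omega_{a,b}(\mathbb{U},\mathbb{W}) \coloneqq \{aP_{\mathbb{V}} + b(I - P_{\mathbb{V}}) : \mathbb{U} \subseteq \mathbb{V} \subseteq \mathbb{W},\ \dim \mathbb{V} = l\}.
\]
If $l = k$ or $l = m$, this is a single point and has Euclidean distance degree one, so assume $k < l < m$. Let the columns of $G \in \RR^{n \times (m-k)}$ be an orthonormal basis of $\mathbb{W} \cap \mathbb{U}^\perp$. The subspaces $\mathbb{V}$ above are the orthogonal sums $\mathbb{U} \oplus G\mathbb{V}'$ with $\mathbb{V}' \subseteq \RR^{m-k}$ of dimension $l - k$. Hence $\Omega_{a,b}(\mathbb{U},\mathbb{W})$ is the image of $\Gr_{a,b}(l-k,m-k)$ under the injective affine map
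\[
\iota(X) \coloneqq C + GXG^\tp, \qquad C \coloneqq aP_{\mathbb{U}} + b(I - P_{\mathbb{W}}).
\]
It is cut out in the image of $\iota$ by the equations of this Grassmannian, so $\iota$ also identifies the complex loci.

\begin{corollary}\label{cor:Schubert}
We have $\ED(\Omega_{a,b}(\mathbb{U},\mathbb{W})) = \binom{m-k}{l-k}$. If $A \in \Sym^2(\RR^n)$ and $G^\tp AG$ has distinct eigenvalues, then the stationary points and the nearest point for $A$ are the images under $\iota$ of those for $G^\tp AG$ in Corollaries~\ref{cor:Gr} and \ref{cor:nearflag}.
\end{corollary}

\begin{proof}
Since $G^\tp G = I$ and $G^\tp C = 0$, the functions $\delta_A \circ \iota$ and $\delta_{G^\tp AG}$ differ by a constant. The linear map $A \mapsto G^\tp AG$ is onto $\Sym^2(\RR^{m-k})$, so $G^\tp AG$ has distinct eigenvalues for generic $A$.
\end{proof}

\section{Euclidean distance degree of the Stiefel manifold}\label{sec:St}

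If $X^\tp X = B$ and $AX^\tp$ is symmetric, then $(AX^\tp)^2 = ABA^\tp$. So the matrix to diagonalize is $ABA^\tp$, and the stationary points will correspond to choices of signs in its square root.

\begin{proposition}\label{prop:St}
Let $A \in \RR^{n \times k}$ be such that $ABA^\tp$ has $k$ distinct positive eigenvalues, and write
\[
ABA^\tp = U\Sigma^2U^\tp, \qquad U \in \RR^{n \times k}, \quad U^\tp U = I, \quad \Sigma = \diag(\sigma_1,\dots,\sigma_k),
\]
with $\sigma_1 > \dots > \sigma_k > 0$. Then $R \coloneqq U^\tp A$ is invertible, and the stationary points of $\delta_A$ on $\V_B(k,n)^\CC$ are the $2^k$ distinct real matrices
\begin{equation}\label{eq:Stpts}
X = U\diag(\varepsilon_1\sigma_1,\dots,\varepsilon_k\sigma_k)R^{-\tp}, \qquad \varepsilon_1,\dots,\varepsilon_k \in \{-1,1\}.
\end{equation}
\end{proposition}

\begin{proof}
As $ABA^\tp$ has rank $k$, its column space is that of both $A$ and $U$. So $A = UR$, the matrix $R$ is invertible, and $RBR^\tp = \Sigma^2$.

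Let $X$ be stationary and put $T \coloneqq RX^\tp U$. By \eqref{eq:key}, $XR^\tp U^\tp = URX^\tp$. Multiplying by $U$ on the right gives $XR^\tp = UT$, and then by $U^\tp$ on the left gives $T^\tp = T$. Hence
\[
T^2 = (UT)^\tp(UT) = RX^\tp XR^\tp = \Sigma^2 .
\]
Since $T$ commutes with its own square, it is diagonal by \eqref{eq:diag}. Its diagonal entries are then $\pm\sigma_i$, which gives \eqref{eq:Stpts}.

Conversely, for any such diagonal $T$, the matrix $X = UTR^{-\tp}$ satisfies $X^\tp X = R^{-1}\Sigma^2R^{-\tp} = B$, and $AX^\tp = UTU^\tp$ is symmetric and determines $T$.
\end{proof}

\begin{theorem}\label{thm:St}
For every positive definite $B \in \Sym^2(\RR^k)$, we have $\ED(\V_B(k,n)) = 2^k$.
\end{theorem}

\begin{proof}
The nonzero eigenvalues of $ABA^\tp$ are positive and are those of the $k \times k$ matrix $A^\tp AB$. So Proposition~\ref{prop:St} applies unless the determinant or the discriminant of the characteristic polynomial of $A^\tp AB$ vanishes. Both are polynomials in $A$, and neither vanishes at $A = \begin{bsmallmatrix} \diag(1,\dots,k) \\ 0 \end{bsmallmatrix} B^{-1/2}$.
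\end{proof}

\begin{corollary}[Nearest frame]
For $A$ as in Proposition~\ref{prop:St}, the unique nearest point of $\V_B(k,n)$ is $U\Sigma R^{-\tp}$.
\end{corollary}

\begin{proof}
At the point \eqref{eq:Stpts} we have $\tr(AX^\tp) = \sum_i \varepsilon_i\sigma_i$, which is largest exactly when all $\varepsilon_i = 1$.
\end{proof}

Formula \eqref{eq:Stpts} differs from the one in Proposition~5.1 of the February 2025 version of \cite{LLY25}. The proof there makes $A$ and $B$ diagonal at the same time by orthogonal changes of coordinates, which is possible only if $A^\tp A$ commutes with $B$. If $B = QDQ^\tp$ is an eigenvalue decomposition and $V$ is the matrix of right singular vectors of $AQ$, the points listed there satisfy $X^\tp X = QVDV^\tp Q^\tp$. They thus lie on $\V_B(k,n)$ only when $V$ commutes with $D$. The two formulas agree when $B$ is a scalar matrix, and Theorem~\ref{thm:St} confirms the value $2^k$ for all $B$.

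\section{Conclusion}

All three formulas in \eqref{eq:main} follow from the linear equation $AX^\tp = XA^\tp$ and the elementary fact \eqref{eq:diag}. The equation does not involve the model parameters. These only determine which values may be placed on a diagonal, and the number of ways to place them is a multinomial coefficient or a power of two.

Lemma~\ref{lem:key} uses invariance under all rotations, so it does not apply to an arbitrary Schubert variety, one of the cases proposed for further study in \cite{LLY25}. We refer to \cite{FRS26, FHR26} for recent results and conjectures in that direction.

\end{document}
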